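\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ov}{\overline}

\title[The Exact Price of Expert Information]{The Exact Price of Expert Information in Censored Tail Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The entropy-perturbed likelihood estimator of Bladt, Albrecher and Beirlant merges right-censored Pareto-type data with an expert's value for the tail index. It improves on the censored Hill estimator when the expert is right, but is inconsistent otherwise. We let the data select the penalty and the threshold, and obtain an estimator which is consistent for every expert, including one who has seen the data. Its limit law requires no second-order condition on the censoring. We then determine all continuous error guarantees that any estimator can offer over a second-order class. In units of the best error available without an expert, an error $\psi(h)$ can be guaranteed when the expert is off by $h$ if and only if $\psi(h)+\psi(h')\ge|h-h'|$ whenever $|h-h'|\le2$. Each such guarantee is met by an explicit rule. For the mean square error we prove an oracle inequality whose worst-case constant is exact. As a consequence, correct ultimate values restore the convergence rate of uncensored data, while arbitrary ones cost only a logarithmic factor, which cannot be avoided.
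\end{abstract}
\maketitle

\textbf{Keywords:} expert information, random censoring, tail index, penalized likelihood, minimax bounds.

\section{Introduction}

A statistician who is handed an outside opinion along with a dataset has to decide how far to rely on it. A good opinion can be worth many observations, a bad one can spoil the analysis, and it is seldom known in advance which of the two is at hand.

In liability insurance this question concerns the tail of the claim size distribution. Many of the largest claims are still open, so that their payments are right-censored, and the company's experts hold views on how they will develop. The tail index $\alpha$ can be estimated from the payments alone by the censored Hill estimator of \cite{BGDF} and \cite{EFG}, and many refinements are now available, see e.g.\ \cite{BAB21}, \cite{BR}, \cite{NGM}. Bladt, Albrecher and Beirlant \cite{BAB} brought the expert into this framework. They attach a proposed index $\beta_i$ to each open claim and penalize the likelihood by a relative entropy of strength $\lambda$. Their main result \cite[Theorem 4.1]{BAB} assumes that the $\beta_i$ equal a constant $\beta$, and that the claims and the censoring variables belong to the Hall class, with indices $\alpha$ and $\alpha_2$. It states that the resulting estimator of $1/\alpha$ is asymptotically normal around
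\begin{align}\label{oldcentre}
\frac{\lambda\alpha_2/\beta+1}{\lambda\alpha_2+\alpha}.
\end{align}
A correct expert thus reduces the error by a constant factor, whereas any other expert makes the estimator inconsistent for every $\lambda>0$. No data-driven rule for $\lambda$ is given in \cite{BAB}, and the theorem does not cover a $\beta$ computed from the ultimate values of the same claims, as in the case study there. Expert information was later introduced into the Kaplan--Meier estimator in \cite{BF} and into general parametric likelihoods in \cite{AB}, where the limit is again biased in general. To our knowledge, the best possible compromise between the gain from a good expert and the loss from a bad one has not been determined for the tail index.

In the present paper we determine it. We construct a perturbed likelihood estimator with data-driven penalty and threshold, which is consistent however the expert arrives at $\beta$. When the expert is wrong by a fixed amount, it is asymptotically normal around the true $\alpha$. Such pointwise statements say nothing about experts who are only slightly wrong, and these are the difficult ones. Our main result (Theorem \ref{main}) is therefore uniform. It gives a necessary and sufficient condition for an error bound, depending on the expert's own error, to be attainable by any estimator at a given confidence level. For instance, the error can be reduced by a fraction $\pi$ for a correct expert at the cost of an increase by the same fraction in the worst case, and at no smaller cost. The corresponding bound is nowhere larger than that of the estimator of \cite{BAB} which gives weight $\pi$ to the expert. Theorem \ref{mse} is a sharp counterpart for the mean square error.

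For a normal mean, compromises of this kind go back to \cite{HL}, \cite{EM} and \cite{Bickel}. They were recently revisited in \cite{AKS}, where the optimal rules for quadratic loss are computed numerically. The logarithmic cost of superefficiency in nonparametric problems is known from \cite{Lepski} and \cite{BL}, and our lower bound for the mean square error follows their reasoning. The tail index adds a bias from the choice of threshold, which has to be told apart from the error of the expert. For complete data and no expert, the resulting minimax theory is due to \cite{HW} and \cite{Drees}; see \cite{SW} for confidence intervals that allow for the bias. Our weights are a censored version of those in \cite{SY}, \cite{CDM} and \cite{Drees}. Controlling the two one-sided errors separately is an idea of \cite{Huber}, and the use of a hardest pair of distributions follows \cite{Donoho} and \cite{AK}. What we add to these tools is the characterization of the attainable bounds in the presence of an expert, together with explicit penalties that attain them.

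The paper proceeds as follows. In Section \ref{deriv} we average the perturbed likelihood over thresholds, and in Section \ref{shrink} we translate a desired error bound into a penalty. Section \ref{evt} contains the main theorem, the comparison with a fixed penalty and the estimation of quantiles. Section \ref{msesec} treats the mean square error and ultimate values, and Section \ref{concl} concludes. The two theorems are proved in the appendices.

\section{Derivation of the estimator}\label{deriv}

Let the claim sizes $X_i$ and the censoring variables $L_i$ form two independent i.i.d.\ sequences of positive random variables, with tails $\ov F$ and $\ov G$. The value $L_i=\infty$ is allowed. We observe
\[
Z_i=\min\{X_i,L_i\},\qquad \ee_i=1\{X_i\le L_i\},\qquad i=1,\dots,n,
\]
and write $\ov H=\ov F\,\ov G$ and $Y(x)=\sum_{i}1\{Z_i>x\}$. Up to an additive constant, the perturbed log-likelihood of \cite{BAB} above a threshold $u$ is
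\[
\ell_u(\alpha)=\sum_{i:\,Z_i>u}\left[\ee_i\log\alpha-\alpha\log\frac{Z_i}{u}-\lambda(1-\ee_i)\left(\frac{\alpha}{\beta_i}-1-\log\frac{\alpha}{\beta_i}\right)\right].
\]
When $u$ is the $(k+1)$th largest observation, we denote its maximizer by $\hat\alpha^P_k$. The case $\lambda=0$ is the censored Hill estimator $\hat\alpha_k^{MLE}$.

Suppose that the local Pareto index of the claims at level $x$ is believed to differ from $\alpha$ by at most $Ax^{-\nu}$, for given $A,\nu>0$. This bound equals $w$ at the threshold $u_w=(A/w)^{1/\nu}$. Averaging over all higher thresholds produces the weights
\begin{align}\label{kernel}
K_w(x)=\int_0^w1\{x>u_v\}\dd v=(w-Ax^{-\nu})_+,
\end{align}
and the statistics
\begin{align*}
N(w)&=\sum_{i=1}^n\ee_iK_w(Z_i), & N^c(w)&=\sum_{i=1}^n(1-\ee_i)K_w(Z_i),\\
T(w)&=\int_0^\infty K_w(x)Y(x)\frac{\dd x}{x}, & V(w)&=\int_0^\infty K_w(x)^2\,Y(x)\frac{\dd x}{x}.
\end{align*}
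Let $\beta$ be the harmonic mean of the $\beta_i$ with weights $(1-\ee_i)K_w(Z_i)$. Up to a constant, $\int_0^w\ell_{u_v}(\alpha)\dd v$ equals $(N+\lambda N^c)\log\alpha-\alpha(T+\lambda N^c/\beta)$, so it is maximized at
\begin{align}\label{weighted}
\hat\alpha_w(\lambda)=\frac{N(w)+\lambda N^c(w)}{T(w)+\lambda N^c(w)/\beta}.
\end{align}
The expert enters \eqref{weighted} only through $\beta$. From now on, an \emph{expert} is therefore any positive random variable $\beta$. It may depend on $n$, on the observations, on the unobserved $X_i$ and on further randomness. This covers a common value, the harmonic mean of claim-specific values, and an estimate computed from ultimates.

It remains to select $w$ and $\lambda$. Fix a range $0<\alpha_-<\alpha_+<\infty$ for the index, and let $[a]$ be the point of $[\alpha_-,\alpha_+]$ closest to $a$. Fix also a one-sided error probability $\ov\Phi(z_n)$, where $\ov\Phi$ is the standard normal tail and $z_n>0$. We define $\hat w$ as the smallest $w$ such that $V(w)>0$ and
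\begin{align}\label{what}
V(w)\ge z_n^2\,\big[N(w)/T(w)\big].
\end{align}
The functions $N,T,V$ are continuous, and $V$ increases from $0$ to $\infty$. Hence $\hat w$ exists and gives equality in \eqref{what}. We put
\[
\tilde\alpha=\frac{N(\hat w)}{T(\hat w)},\qquad \hat\gamma=\frac{V(\hat w)}{\hat w\,T(\hat w)}.
\]
These quantities use neither the expert nor any knowledge of $\ov G$.

\section{Penalization seen as a shrinkage rule}\label{shrink}

We will see that $\hat w$ estimates the error margin of $\tilde\alpha$, and we measure all errors in this unit. A \emph{profile} is a continuous function $\psi:[-\infty,\infty]\to[0,\infty]$. Its value $\psi(h)$ is the error that we are prepared to accept when $\alpha-\beta$ amounts to $h$ units. The relevant condition on a profile is
\begin{align}\label{cond}
\psi(h)+\psi(h')\ge|h-h'|\qquad\text{for all real $h,h'$ with }|h-h'|\le2.
\end{align}
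If $\psi$ satisfies \eqref{cond}, then so does $\psi^\circ=\min\{\psi,2\}$. The functions
\[
g_-(y)=\max_{|t|\le1}\{t-\psi^\circ(y+t)\},\qquad g_+(y)=\min_{|t|\le1}\{t+\psi^\circ(y+t)\}
\]
are then continuous on $[-\infty,\infty]$ and satisfy $-1\le g_-\le g_+\le1$. Let $g(y)$ be the point of $[g_-(y),g_+(y)]$ closest to $0$, so that $g$ is also continuous on $[-\infty,\infty]$. Our estimator is
\begin{align}\label{estimator}
\hat\alpha^\psi=\tilde\alpha+\hat w\,g\left(\frac{\tilde\alpha-\beta}{\hat w}\right).
\end{align}

\begin{lemma}\label{glemma}
Assume \eqref{cond}, and let $h,y$ be real.
\begin{itemize}
\item[(a)] If $y\le1$, then $y+g(h+y)\le\psi^\circ(h)$. If $y\ge-1$, then $y+g(h+y)\ge-\psi^\circ(h)$.
\item[(b)] If $\psi(h)$ is a non-decreasing function of $|h|$, then $y+g(y)$ lies between $0$ and $y$, and $g(y)=0$ for $|y|\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take $t=-y$ in the definition of $g_\pm(h+y)$ when $|y|\le1$, and use $|g|\le1$ otherwise. For (b), condition \eqref{cond} with $h'=-h$ and monotonicity give $\psi^\circ(h)\ge\min\{|h|,1\}$. For $y\ge0$ this implies $g_-(y)\le0$ and $g_+(y)\ge-y$, and for $y\ge2$ it implies $g_+(y)\ge0$. The case $y\le0$ is symmetric.
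\end{proof}

In the situation of (b), $\hat\alpha^\psi$ lies between $\tilde\alpha$ and $\beta$. As soon as some open claim exceeds the threshold, it is thus the perturbed likelihood estimator $\hat\alpha_{\hat w}(\hat\lambda)$ of \eqref{weighted}, with the data-driven penalty
\[
\hat\lambda=\frac{\beta\,T(\hat w)}{N^c(\hat w)}\cdot\frac{\hat\alpha^\psi-\tilde\alpha}{\beta-\hat\alpha^\psi}\in[0,\infty],\qquad 0/0:=0.
\]

\begin{remark}\normalfont
The main example is
\begin{align}\label{psipi}
\psi_\pi(h)=\min\{1-\pi+\pi|h|,\;1+\pi\},\qquad 0\le\pi\le1.
\end{align}
It satisfies \eqref{cond}. Indeed, the sum $\psi_\pi(h)+\psi_\pi(h')$ is at least $2$ if one of its terms equals $1+\pi$, and at least $2(1-\pi)+\pi|h-h'|$ otherwise. The estimator \eqref{estimator} becomes
\begin{align}\label{rulepi}
\hat\alpha^{\psi_\pi}=\tilde\alpha+\pi\operatorname{sign}(\beta-\tilde\alpha)\min\big\{|\beta-\tilde\alpha|,\;(2\hat w-|\beta-\tilde\alpha|)_+\big\}.
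\end{align}
In words, the expert receives the weight $\pi$ as long as the disagreement with the data is at most $\hat w$, and is ignored once it reaches $2\hat w$. For $\pi=1$ this is a case of the firm shrinkage of \cite{GB}.
\end{remark}

\section{Extreme Value Theory}\label{evt}

The censoring distribution is fixed, and we only assume that
\begin{align}\label{cens}
\ov G>0,\qquad\inf_{x\ge1}\ov G(2x)/\ov G(x)>0.
\end{align}
This holds for every regularly varying tail, and in the absence of censoring. The confidence level may be fixed or tend to one:
\begin{align}\label{zcond}
\inf_n z_n>0,\qquad z_n^2=o(n).
\end{align}
For the claims, fix $C_0>1$ and a non-increasing function $\kappa:[1,\infty)\to[0,\infty)$ with $\kappa(x)\to0$. Neither is used by the estimator. Let $\mathcal F$ be the class of continuous distributions with
\begin{align}\label{class}
\ov F(x)=C_1x^{-\alpha}\exp\left(\int_x^\infty b(y)\frac{\dd y}{y}+r(x)\right),\qquad x\ge1,
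\end{align}
where $\alpha\in[\alpha_-,\alpha_+]$, $C_1\in[1/C_0,C_0]$, $|b(x)|\le Ax^{-\nu}$ and $|r(x)|\le\kappa(x)x^{-\nu}$. This is a uniform version of the Hall class (cf.\ \cite{Hall}),
\begin{align}\label{hall}
\ov F(x)=C_1x^{-\alpha}\left(1+D_1x^{-\nu_1}(1+o(1))\right).
\end{align}
Indeed, for $\nu_1\ge\nu$ the tail \eqref{hall} has the form \eqref{class} with $r(x)=o(x^{-\nu})$ and
\begin{align}\label{rho}
b(x)=\rho Ax^{-\nu},\qquad \rho=\frac{\nu D_1}{A}\,1\{\nu_1=\nu\}.
\end{align}

The population version of $\hat w$ is the unique solution $w_n=w_n(F)$ of
\begin{align}\label{wn}
\E V(w_n)=n\int_0^\infty K_{w_n}(x)^2\,\ov H(x)\frac{\dd x}{x}=\alpha z_n^2.
\end{align}
If $\ov G(x)\sim C_2x^{-\alpha_2}$ with $\alpha_2\ge0$, and $\alpha_c=\alpha+\alpha_2$, then evaluating the integral gives, uniformly on $\mathcal F$,
\begin{align}\label{wexplicit}
w_n\sim A^{\frac{\alpha_c}{2\nu+\alpha_c}}\left(\frac{\alpha\,\alpha_c(\alpha_c+\nu)(\alpha_c+2\nu)}{2\nu^2C_1C_2}\cdot\frac{z_n^2}{n}\right)^{\frac{\nu}{2\nu+\alpha_c}}.
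\end{align}

An estimator $\check\alpha=\check\alpha_n$ is any measurable function of the observations and $\beta$. We say that it \emph{attains} the profile $\psi$ if, for every $\theta>0$ and all sufficiently large $n$,
\begin{align}\label{attain}
\sup_{F\in\mathcal F}\;\sup_\beta\;\Prob\left(\pm\frac{\check\alpha-\alpha}{w_n}>\psi\left(\frac{\alpha-\beta}{w_n}\right)+\theta\right)\le\ov\Phi(z_n)
\end{align}
for each of the two signs. The inner supremum is over all experts.

\begin{theorem}\label{main}
Assume \eqref{cens} and \eqref{zcond}. A profile $\psi$ is attained by some estimator if and only if it satisfies \eqref{cond}. More precisely:
\begin{itemize}
\item[(i)] If \eqref{cond} fails, then no estimator attains $\psi$, even if $\ov G$ is known and only non-random experts are admitted in \eqref{attain}.
\item[(ii)] If \eqref{cond} holds, then $\hat\alpha^\psi$ attains $\min\{\psi,2\}$.
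\end{itemize}
Furthermore, let \eqref{cond} hold, and let $F$ be continuous with a regularly varying tail of index $-\alpha$, where $\alpha\in[\alpha_-,\alpha_+]$. It need not belong to $\mathcal F$.
\begin{itemize}
\item[(iii)] For every sequence of experts, $\hat\alpha^\psi\to\alpha$ in probability.
\item[(iv)] Let $z_n=z$ be fixed, let \eqref{hall} hold with $\nu_1\ge\nu$, and let $\ov G$ be regularly varying with index $-\alpha_2\le0$. If $(\alpha-\beta)/w_n\to h\in[-\infty,\infty]$ in probability, then
\[
\frac{\hat\alpha^\psi-\alpha}{w_n}\stackrel{d}{\to}W+g(h+W),\qquad W\sim\mathcal N\left((1-\gamma)\rho,\;\frac{\gamma^2}{z^2}\right),
\]
with $\gamma=2\nu/(2\nu+\alpha+\alpha_2)$ and $\rho$ as in \eqref{rho}.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{appA}.
\end{proof}

\begin{remark}\normalfont
A constant profile satisfies \eqref{cond} exactly when it is at least $1$. Thus $w_n$ is the smallest error that can be guaranteed without an expert. Since (i) already holds for a common non-random value, access to the individual $\beta_i$ does not enlarge the set of attainable profiles.
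\end{remark}

\begin{remark}\normalfont
Take $\psi$ as in Lemma \ref{glemma}(b) and a fixed $\beta\ne\alpha$. Then $h=\pm\infty$ and the limit in (iv) is $W$, which is also the limit for $\tilde\alpha$. The centre \eqref{oldcentre} is replaced by the true value, and the mistaken expert has no first-order effect. Also, \cite[Theorem 4.1]{BAB} needs a second-order parameter $\nu_2$ for $\ov G$, and its best rate is $n^{-\nu_*/(2\nu_*+\alpha_c)}$ with $\nu_*=\min\{\nu_1,\nu_2\}$. Here $\nu_2$ need not exist, and under the assumptions of that theorem the choice $\nu=\nu_1$ gives the rate $n^{-\nu_1/(2\nu_1+\alpha_c)}$.
\end{remark}

Applying the theorem to \eqref{psipi}, and \eqref{cond} to the pairs $(0,\pm2)$, we obtain the exact rate of exchange between gain and loss.

\begin{corollary}\label{exchange}
(Combination) Assume \eqref{cens} and \eqref{zcond}, and let $0\le\pi\le1$. In the sense of \eqref{attain}, the rule \eqref{rulepi} has error at most $(1-\pi)w_n$ when $\beta=\alpha$, and at most $(1+\pi)w_n$ for every expert. Every attainable profile with $\psi(0)\le1-\pi$ has $\psi(\pm2)\ge1+\pi$.
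\end{corollary}

\begin{remark}\normalfont
Let us compare with a fixed penalty. Fix $z$, let both tails be in the Hall class with $\nu_1=\nu<\nu_2$ and $\nu D_1=\pm A$, and let $k\sim\text{const}\cdot n^{2\nu/(2\nu+\alpha_c)}$. Put $\mu(\mathrm dx)=nC_1C_2x^{-\alpha_c-1}\dd x$ and define $u$ by $\mu(u,\infty)=k/\alpha_c$. By \cite[Theorem 4.1]{BAB} with $\lambda=0$, $\hat\alpha_k^{MLE}-\alpha$ is asymptotically normal with mean $\pm\mathcal B$ and variance $\sigma^2$, where
\[
\mathcal B=\frac{\int_u^\infty Ax^{-\nu}\mu(\mathrm dx)}{\mu(u,\infty)},\qquad\sigma^2=\frac{\alpha}{\mu(u,\infty)}.
\]
The Cauchy--Schwarz inequality and \eqref{wn} give
\[
w_n-\mathcal B\le\frac{\int_u^\infty K_{w_n}\dd\mu}{\mu(u,\infty)}\le(1+o(1))z\sigma.
\]
For $\beta=\alpha-hw_n$ and $\pi=\lambda\alpha_2/(\alpha+\lambda\alpha_2)$ we have
\[
\hat\alpha^P_k-\alpha=(1-\pi)(\hat\alpha_k^{MLE}-\alpha)-\pi hw_n+o_\Prob(w_n).
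\]
Hence, on a class containing these two claim distributions, every profile attained by $\hat\alpha^P_k$ is at least $1-\pi+\pi|h|$. This function is unbounded for $\lambda>0$, whereas $\psi_\pi$ is nowhere larger and is capped at $1+\pi$.
\end{remark}

\subsection*{Quantile estimation}
Let $Q$ be the quantile function of $F$, let $\hat\Lambda(x)=\sum_{Z_i\le x}\ee_i/Y(Z_i-)$ be the Nelson--Aalen estimator of $\Lambda=-\log\ov F$, and put $\hat u=u_{\hat w}$. Extrapolating as in \cite{Weissman}, we define
\[
\hat Q(1-p)=\hat u\,\big(e^{-\hat\Lambda(\hat u)}/p\big)^{1/\hat\alpha^\psi}.
\]
The next result transfers the limit law of $\hat\alpha^\psi$ to this estimator.

\begin{corollary}
Under the conditions of Theorem \ref{main}(iv), let $p=p_n$ be such that $d_n=\log(\ov F(u_{w_n})/p)\to\infty$. Then
\[
\frac{\alpha^2}{d_n}\log\frac{\hat Q(1-p)}{Q(1-p)}=\alpha-\hat\alpha^\psi+o_\Prob(w_n).
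\]
\end{corollary}
\begin{proof}
Put $v=u_{w_n/2}$. By Lemma \ref{expansion} and the first step of its proof, $\hat w/w_n\to1$ in probability and $n\ov H(v)\asymp w_n^{-2}$. The martingale $\hat\Lambda(x)-\int_0^x1\{Y>0\}\dd\Lambda$ has at $v$ the variance
\[
\int_0^v\E\frac{1\{Y>0\}}{Y}\dd\Lambda\le\frac{2}{n\ov G(v)}\int_0^v\frac{\dd\Lambda}{\ov F}\le\frac{2}{n\ov H(v)}.
\]
Since $Y(\hat u)>0$, Doob's inequality gives $\hat\Lambda(\hat u)-\Lambda(\hat u)=O_\Prob(w_n)$. By \eqref{hall}, $\log(1/p)-\Lambda(\hat u)$ equals both $d_n+o_\Prob(1)$ and $\alpha\log(Q(1-p)/\hat u)+O_\Prob(w_n)$. Therefore
\[
\log\frac{\hat Q(1-p)}{Q(1-p)}=(d_n+o_\Prob(1))\left(\frac1{\hat\alpha^\psi}-\frac1\alpha\right)+O_\Prob(w_n),
\]
and the claim follows from $\hat\alpha^\psi-\alpha=O_\Prob(w_n)$.
\end{proof}

\section{Mean Square Error and Ultimates}\label{msesec}

Under quadratic loss even a rare rejection of a good expert is expensive, so we now let $z_n\to\infty$ and widen the region in which the expert is accepted. Let $J$ be the closed interval with the truncated endpoints
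\[
\big[\tilde\alpha-(1+\hat\gamma)\hat w\big]\quad\text{and}\quad\big[\tilde\alpha+(1+\hat\gamma)\hat w\big],
\]
and let $d$ be the distance from $\beta$ to $J$. For any $k$, possibly data-driven, define the safeguarded estimator
\begin{align}\label{safeguard}
\hat\alpha^S=\text{the point of }J\cap[\beta-2d,\beta+2d]\text{ closest to }\hat\alpha_k^{MLE}.
\end{align}
When $\hat\alpha_k^{MLE}\in J$, this point lies between $\hat\alpha_k^{MLE}$ and $\beta$. The rule then amounts to a data-driven choice of $\lambda\in[0,\infty]$ in the original estimator $\hat\alpha_k^P$.

For the lower bound we let the expert also report \emph{ultimates} $U_i\ge Z_i$, with $U_i=Z_i$ for closed claims, and we let estimators use them. We call the expert \emph{exact} if $\beta=\alpha$ and $U_i=X_i$ for all $i$.

\begin{theorem}\label{mse}
Assume \eqref{cens}, \eqref{zcond} and $z_n\to\infty$.
\begin{itemize}
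\item[(i)] Uniformly over $F\in\mathcal F$ and all experts,
\[
\E(\hat\alpha^S-\alpha)^2\le\min\left\{\E(\beta-\alpha)^2+w_n^2e^{-(2-o(1))z_n^2},\;(4+o(1))w_n^2\right\}.
\]
\item[(ii)] Suppose that an estimator has mean square error at most $w_n^2e^{-(2-o(1))z_n^2}$ for the exact expert, uniformly on $\mathcal F$, and let $\alpha_0\in(\alpha_-,\alpha_+)$. Then there are experts and distributions $F_n\in\mathcal F$, with indices tending to $\alpha_0$, for which its mean square error is at least $(4-o(1))w_n^2$. Even for $\ov F(x)=x^{-\alpha_0}$, there are experts for which it is at least $(1-o(1))w_n^2$.
\item[(iii)] For fixed $F\in\mathcal F$ and fixed $\beta>0$, with probability tending to one,
\[
|\hat\alpha^S-\alpha|\le\min\big\{|\beta-\alpha|,\;|\hat\alpha_k^{MLE}-\alpha|\big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{appB}.
\end{proof}

\begin{remark}\normalfont
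Let $F\in\mathcal F$ and let the assumptions of \cite[Theorem 4.1]{BAB} hold. By (iii) and \eqref{oldcentre}, for every fixed $\beta$ and $\lambda$, the estimator $\hat\alpha^S$ is at least as close to $\alpha$ as $\hat\alpha_k^P$ with probability tending to one.
\end{remark}

\begin{remark}\normalfont
The last statement in (ii) explains why a second-order bound has to be chosen by the user. An estimator that realizes this gain from an exact expert throughout $\mathcal F$ has a worst-case error of order at least $w_n$ even for exact Pareto claims. It therefore cannot also adapt to a better second-order behaviour.
\end{remark}

In practice $\beta$ is often obtained by treating the ultimates as a complete sample. The gain from good ultimates is then a power of $n$.

\begin{corollary}\label{ultimates}
Let $\ov G(x)\sim C_2x^{-\alpha_2}$ with $\alpha_2>0$. Let $\beta$ be the estimator $[\tilde\alpha]$ computed from $U_1,\dots,U_n$, regarded as uncensored, with $z_n=1$. Use this $\beta$ in \eqref{safeguard}, where $J$ is computed from the censored sample with $z_n^2=\frac12\log n$. Then, uniformly on $\mathcal F$:
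\begin{itemize}
\item[(a)] if the $U_i$ are i.i.d.\ from a member of $\mathcal F$ with the true index $\alpha$, for instance if $U_i=X_i$, then $\E(\hat\alpha^S-\alpha)^2=O\big(n^{-2\nu/(2\nu+\alpha)}\big)$;
\item[(b)] for arbitrary ultimates, $\E(\hat\alpha^S-\alpha)^2=O\big((\log n/n)^{2\nu/(2\nu+\alpha_c)}\big)$.
\end{itemize}
No estimator with property (a) satisfies (b) with $o$ in place of $O$.
\end{corollary}
\begin{proof}
By \eqref{wexplicit}, the remainder in the first bound of Theorem \ref{mse}(i) is $w_n^2n^{-1+o(1)}=o(1/n)$, and the second bound is (b). In case (a), the moment bound \eqref{moments} below and \eqref{wexplicit}, both applied without censoring and with $z_n=1$, give $\E(\beta-\alpha)^2=O(n^{-2\nu/(2\nu+\alpha)})$. Finally, since $\alpha_2>0$, property (a) implies the hypothesis of Theorem \ref{mse}(ii) for $z_n^2=c\log n$ with $c>0$ small enough.
\end{proof}

\section{Conclusion}\label{concl}
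The inconsistency caused by a mistaken expert is a feature of a fixed penalty, and disappears when the penalty is tied to the disagreement between the expert and the data. What remains is a loss for experts whose error is comparable to that of the data. Condition \eqref{cond} describes this loss exactly, for all estimators, and the rule \eqref{rulepi} is a simple way of incurring no more than is necessary. The sharp bounds rely on a valid choice of $A$ and $\nu$, while consistency holds for any choice. All results are asymptotic, and we have not examined the behaviour of the estimators in small portfolios.

\appendix
\section{Proof of Theorem \ref{main}}\label{appA}

We write $z=z_n$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or $F$. All estimates are meant for large $n$, uniformly in $F$. Since $K_{tw}\ge tK_w$ for $t\ge1$, we have
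\begin{align}\label{scaling}
V(tw)\ge t^2V(w),\qquad \E V(tw)\ge t^2\,\E V(w),\qquad t\ge1.
\end{align}

\subsection*{An expansion of $\tilde\alpha$}
Put
\[
W_n=\frac{\tilde\alpha-\alpha}{w_n},\qquad\gamma_n=\frac{\E V(w_n)}{w_n\,\E T(w_n)}.
\]
In the next lemma the bound on $b$ in the definition of $\mathcal F$ may be relaxed to $|b(x)|\le BAx^{-\nu}$, for any fixed $B$.

\begin{lemma}\label{expansion}
We have $w_n\to0$ and $c\le\gamma_n\le1$. There are random variables $\zeta$, $\zeta^*\ge0$ and $\rho_n$, the last being a weighted average of the values $b(x)x^\nu/A$, such that the following holds with
\[
R_n=\left|\frac{\hat w}{w_n}-1\right|+|\hat\gamma-\gamma_n|+\left|W_n-(1-\gamma_n)\rho_n-\gamma_n\frac{\zeta}{z}\right|.
\]
\begin{itemize}
\item[(a)] $\Prob(\zeta^*>x)\le2e^{-cx^2}$ for $x\ge0$, and $\log\E e^{s\zeta}=(1+o(1))s^2/2$ uniformly for $s=O(z)$.
\item[(b)] For each $\theta>0$ there are $c_\theta>0$ and an event $\Omega$ with $\Prob(\Omega^c)\le10\exp(-c_\theta z^2/w_n^2)$, on which $|\zeta|\le C\zeta^*$ and $R_n\le\theta(1+\zeta^*/z)$.
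\item[(c)] For each $\theta>0$, $\Prob(R_n>\theta)=o(e^{-2z^2})$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: orders of magnitude.} As $\ov F(x)\ge cx^{-\alpha_+}$ for $x\ge1$, the quantity $\E V(w)/n$ is bounded away from zero for each fixed $w$. Hence $z^2=o(n)$ implies $w_n\to0$. Put
\[
t_0=2\sqrt{\alpha_+/\alpha_-},\qquad u=u_{t_0w_n},\qquad m=n\ov H(u),
\]
and let $\bar b$ and $\bar r$ be the suprema of $|b|$ and $|r|$ on $[u,\infty)$. Then $\bar b=O(w_n)$ and $\bar r=o(w_n)$. By \eqref{class}, $\Lambda=-\log\ov F$ satisfies
\begin{align}\label{dLambda}
\mathrm d\Lambda(x)=(\alpha+b(x))\frac{\dd x}{x}-\mathrm dr(x),
\end{align}
where $r$ is continuous and locally of bounded variation because $\Lambda$ is. Thus
\begin{align}\label{increments}
\tfrac12\alpha_-\log(x/u)-1\le\Lambda(x)-\Lambda(u)\le2\alpha_+\log(x/u)+1,\qquad x\ge u.
\end{align}
In particular $\ov H(x)\le C\ov H(u)(x/u)^{-\alpha_-/2}$ for $x\ge u$. On $[u_{w_n/2},2u_{w_n/2}]$ we have $K_{w_n}\ge w_n/2$, and $\ov H\ge c\ov H(u)$ by \eqref{cens} and \eqref{increments}. It follows that
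\begin{align}\label{orders}
\E T(w_n)\asymp w_nm,\qquad \alpha z^2=\E V(w_n)\asymp w_n^2m.
\end{align}
Together with $K_w\le w$, this gives $c\le\gamma_n\le1$.

\emph{Step 2: exponential bounds.} Let $\xi_i=\xi(Z_i,\ee_i)$, where
\begin{align}\label{envelope}
|\xi_i|\le C(1+\log(Z_i/u))1\{Z_i>u\},
\end{align}
and let $\Sigma=\sum_i(\xi_i-\E\xi_i)$. By the tail bound of Step 1,
\[
\E\big[|\xi_1-\E\xi_1|^je^{c|\xi_1-\E\xi_1|}\big]=O(\ov H(u)),\qquad j=2,3.
\]
A Taylor expansion therefore gives
\begin{align}\label{mgf}
\log\E e^{s\Sigma}=\tfrac12s^2\Var\Sigma+O(|s|^3m)=O(s^2m),\qquad|s|\le c,
\end{align}
and Chernoff's bound gives
\begin{align}\label{bernstein}
\Prob(|\Sigma|>x\sqrt m)\le2e^{-cx^2},\qquad0\le x\le\sqrt m.
\end{align}
Since $F$ is continuous and censoring is independent,
\[
M(x)=\sum_{i=1}^n\ee_i1\{u<Z_i\le x\}-\int_u^xY\dd\Lambda,\qquad u\le x\le\infty,
\]
is a square integrable martingale with predictable variation $\int_u^xY\dd\Lambda$ (see \cite[Ch.~1--2]{FH}). By \eqref{increments}, the summands of $M(\infty)$ satisfy \eqref{envelope}. Doob's inequality for the submartingales $e^{\pm sM}$ then shows that \eqref{bernstein} also holds with $M^*=\sup_x|M(x)|$ in place of $|\Sigma|$. Hence $\zeta^*=\min\{M^*,m\}/\sqrt m$ has the tail bound in (a).

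For $0\le w\le t_0w_n$ let $S(w)=\int K_w\dd M$. By \eqref{kernel}, $S(w)=\int_0^w(M(\infty)-M(u_v))\dd v$, so that
\begin{align}\label{lipschitz}
|S(w)-S(w')|\le2|w-w'|M^*,\qquad S(0)=0.
\end{align}
Put $\zeta=S(w_n)/(\alpha z)$. The function $nK_{w_n}^2\ov H$ vanishes at $u$ and at infinity, and has total variation at most $2w_n^2m$. Using \eqref{dLambda} and integrating the $r$-term by parts, we get
\[
\Var S(w_n)=n\int K_{w_n}^2\ov H\dd\Lambda=(\alpha+O(\bar b))\alpha z^2+O(w_n^2m\bar r)=(1+o(1))\alpha^2z^2.
\]
The summands of $S(w_n)/w_n$ are centred and satisfy \eqref{envelope}. So \eqref{mgf} and \eqref{orders} give $\log\E e^{s\zeta}=(1+o(1))s^2/2+O(|s|^3w_n/z)$ for $s=O(z)$. This completes (a).

\emph{Step 3: the selected threshold.} For $w\le t_0w_n$, \eqref{dLambda} gives
\begin{align}\label{decomp}
N(w)-\alpha T(w)=S(w)+\int K_wYb\,\frac{\dd x}{x}-\int K_wY\dd r.
\end{align}
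By the same integration by parts, the last integral is at most $2wY(u)\bar r$ in absolute value.

Let $T_0=\int_u^\infty Y\dd x/x$. For small $\tau>0$, let $\Omega$ be the event that $M^*\le\tau m$ and that each of
\[
Y(u),\qquad T_0,\qquad T(w_n)/w_n,\qquad V(w_n)/w_n^2
\]
is within $\tau m$ of its mean. These four sums satisfy \eqref{envelope}, so their means are $O(m)$ and $\Prob(\Omega^c)\le10e^{-c\tau^2m}$. We now work on $\Omega$, with implied constants that do not depend on $\tau$.

By \eqref{orders}, $V(w_n)=(1+O(\tau))\alpha z^2$. By \eqref{scaling} and the equality in \eqref{what},
\begin{align}\label{between}
(\hat w/w_n)^2\text{ lies between $1$ and }\frac{V(\hat w)}{V(w_n)}=(1+O(\tau))\frac{[\tilde\alpha]}{\alpha}.
\end{align}
Hence $\hat w\le t_0w_n$ for small $\tau$, and $T(\hat w)\ge V(\hat w)/\hat w\ge cw_nm$. Dividing \eqref{decomp} at $w=\hat w$ by $T(\hat w)$ and using \eqref{lipschitz}, we obtain
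\begin{align}\label{consistent}
|\tilde\alpha-\alpha|\le\bar b+C(\tau+\bar r)=O(\tau).
\end{align}
Inserted into \eqref{between}, this yields $\hat w/w_n=1+O(\tau)$ and $V(\hat w)=(1+O(\tau))\alpha z^2$. As $|T(\hat w)-T(w_n)|\le|\hat w-w_n|T_0$, we also get
\begin{align}\label{denominator}
w_nT(\hat w)=(1+O(\tau))\frac{\alpha z^2}{\gamma_n},\qquad\hat\gamma=\gamma_n+O(\tau).
\end{align}

\emph{Step 4: the expansion.} Divide \eqref{decomp} at $w=\hat w$ by $w_nT(\hat w)$. The left side becomes $W_n$. On $\Omega$ we have $w_nM^*\asymp z\zeta^*$, so \eqref{lipschitz} gives $|\zeta|\le C\zeta^*$ and $S(\hat w)=\alpha z\zeta+O(\tau z\zeta^*)$. By \eqref{denominator}, the first term on the right becomes $\gamma_n\zeta/z+O(\tau\zeta^*/z)$.

For the second term, note that $Ax^{-\nu}=w-K_w(x)$ wherever $K_w(x)>0$. The measure $K_{\hat w}(x)Y(x)Ax^{-\nu}\dd x/x$ therefore has total mass $(1-\hat\gamma)\hat wT(\hat w)$. Let $\rho_n$ be the average of $b(x)x^\nu/A$ with respect to this measure if $\hat w\le t_0w_n$, and any value of that function otherwise. The second term becomes
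\[
\rho_n(1-\hat\gamma)\hat w/w_n=(1-\gamma_n)\rho_n+O(\tau).
\]
The third term becomes $O(\bar r/w_n)=o(1)$. Taking $\tau$ small and recalling \eqref{orders} proves (b).

Finally, (b) with $\theta'\le\theta/2$ in place of $\theta$ gives
\[
e^{2z^2}\Prob(R_n>\theta)\le e^{2z^2}\Prob(\Omega^c)+2\exp\big((2-c\theta^2/\theta'^2)z^2\big).
\]
Since $\inf z_n>0$, the first term tends to zero, and the second is arbitrarily small for small $\theta'$. This is (c).
\end{proof}

\subsection*{Proof of (ii), (iii) and (iv)}
With $h_n=(\alpha-\beta)/w_n$ and $\hat t=\hat w/w_n$, definition \eqref{estimator} reads
\begin{align}\label{error}
\frac{\hat\alpha^\psi-\alpha}{w_n}=W_n+\hat t\,g\left(\frac{h_n+W_n}{\hat t}\right).
\end{align}
Fix $\theta>0$. As $g$ is continuous with finite limits at $\pm\infty$, there is $0<\theta'\le\theta/4$ such that $|tg(y/t)-g(y')|\le\theta/2$ whenever $|t-1|\le\theta'$ and $|y-y'|\le2\theta'$.

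Suppose that $R_n\le\theta'$ and $\zeta\le(1+\theta')z$. This event does not involve the expert. Since $|\rho_n|\le1$ on $\mathcal F$, we then have $W_n\le1+2\theta'$. Lemma \ref{glemma}(a) with $y=W_n-2\theta'$ shows that \eqref{error} is at most $\psi^\circ(h_n)+\theta$. By Lemma \ref{expansion}(c), $\Prob(R_n>\theta')=o(\ov\Phi(z))$, so it suffices to show that
\[
\limsup_{n\to\infty}\;\sup_{F\in\mathcal F}\frac{\Prob(\zeta>(1+\theta')z)}{\ov\Phi(z)}<1.
\]
Take any sequence of distributions in $\mathcal F$ and pass to a subsequence on which $z_n\to z_\infty\in(0,\infty]$. If $z_\infty<\infty$, then $\zeta$ is asymptotically standard normal by Lemma \ref{expansion}(a), and the ratio tends to $\ov\Phi((1+\theta')z_\infty)/\ov\Phi(z_\infty)<1$. If $z_\infty=\infty$, then by Chernoff's bound the numerator is at most $\exp(-(1+o(1))(1+\theta')^2z^2/2)$, and the ratio tends to $0$. The other sign in \eqref{attain} is treated in the same way. This proves (ii).

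For (iii), Karamata's representation gives \eqref{dLambda} with $b(x),r(x)\to0$. For a fixed $F$, the proof of Lemma \ref{expansion} up to \eqref{consistent} uses only $\bar b,\bar r\to0$. Hence $\tilde\alpha\to\alpha$ and $\hat w\to0$ in probability, and it remains to note that $|\hat\alpha^\psi-\tilde\alpha|\le\hat w$.

For (iv), Lemma \ref{expansion} applies with suitable $B$, $C_0$ and $\kappa$, and $\rho_n=\rho$ by \eqref{rho}. Regular variation and dominated convergence give, with $\alpha_c=\alpha+\alpha_2$,
\[
\gamma_n\to\frac{\int_1^\infty(1-y^{-\nu})^2y^{-\alpha_c-1}\dd y}{\int_1^\infty(1-y^{-\nu})y^{-\alpha_c-1}\dd y}=\frac{2\nu}{2\nu+\alpha_c}.
\]
So $W_n\stackrel{d}{\to}W$ and $\hat t\to1$ in probability. The claim follows from \eqref{error} and the continuity of $g$ on $[-\infty,\infty]$. \qed

\subsection*{Proof of (i)}
Fix $\alpha_0\in(\alpha_-,\alpha_+)$, let $\ov F_0(x)=x^{-\alpha_0}$ for $x\ge1$, and write $w=w_n(F_0)$ and $K=K_w$. For fixed real $s$ and large $n$, define a distribution on $[1,\infty)$ by
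\[
\ov F_s(x)=\exp\left(-\int_1^xa_s(y)\frac{\dd y}{y}\right),\qquad a_s=\alpha_0+sK.
\]
It has the form \eqref{class} with index $\alpha_0+sw$, with $b(x)=-s\min\{w,Ax^{-\nu}\}$ and $r=0$, and with $\log C_1=-\int_1^\infty b\dd x/x\to0$. Thus $F_s\in\mathcal F$ for $|s|\le1$ and large $n$. Let $\Prob_s$ be the law of the observations under $F_s$.

\begin{lemma}\label{twopoint}
For fixed real $s,s',q$ we have $w_n(F_s)\sim w$ and
\begin{align}\label{renyi}
\log\E_s\left(\frac{\mathrm d\Prob_{s'}}{\mathrm d\Prob_s}\right)^q=\big(q(q-1)(s'-s)^2+o(1)\big)\frac{z^2}{2}.
\end{align}
Consequently, for $q>1$ and any events $\mathcal A=\mathcal A_n$,
\begin{align}\label{holder}
\Prob_{s'}(\mathcal A)^{q/(q-1)}\le\Prob_s(\mathcal A)\exp\left(\big(q(s'-s)^2+o(1)\big)z^2/2\right).
\end{align}
\end{lemma}
\begin{proof}
For $x\ge u_w$ we have $|\log(\ov F_s(x)/\ov F_0(x))|\le|s|w\log(x/u_w)$. Hence, by \eqref{orders},
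\[
n\int K^2|\ov F_s-\ov F_0|\,\ov G\,\frac{\dd x}{x}\le nw^2\ov F_0(u_w)\ov G(u_w)\int_1^\infty\frac{y^{|s|w}-1}{y^{\alpha_0+1}}\dd y=o(z^2),
\]
and so
\begin{align}\label{info}
n\int K^2\,\ov F_s\,\ov G\,\frac{\dd x}{x}=(1+o(1))\alpha_0z^2.
\end{align}
With \eqref{scaling}, this gives $w_n(F_s)\sim w$.

One observation has the law $a_s\ov F_s\ov G\dd x/x$ on $\{\ee=1\}$ and $\ov F_s\dd G$ on $\{\ee=0\}$. With $s_q=(1-q)s+qs'$ we have $\ov F_s^{\,1-q}\,\ov F_{s'}^{\,q}=\ov F_{s_q}$. Since the law under $F_{s_q}$ has total mass one,
\[
\E_s\left(\frac{\mathrm d\Prob_{s'}}{\mathrm d\Prob_s}\right)^q=\left(1+\int_1^\infty\big(a_s^{1-q}a_{s'}^q-a_{s_q}\big)\ov F_{s_q}\ov G\,\frac{\dd x}{x}\right)^n.
\]
As $K\le w\to0$, Taylor's formula gives, uniformly in $x$,
\[
a_s^{1-q}a_{s'}^q-a_{s_q}=\big(q(q-1)(s'-s)^2+o(1)\big)\frac{K^2}{2\alpha_0}.
\]
Now \eqref{renyi} follows from \eqref{info} and $z^2=o(n)$, and \eqref{holder} follows from H\"older's inequality.
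\end{proof}

Suppose that $\check\alpha$ attains $\psi$ and that \eqref{cond} fails. By continuity there are $h<h'$ with $\psi(h)+\psi(h')<h'-h<2$. Put $s=(h'-h)/2\in(0,1)$, and choose $t$ with $h+\psi(h)<t<h'-\psi(h')$. Consider the non-random expert $\beta=\alpha_0-w(h+h')/2$. Then $(\alpha-\beta)/w$ equals $h$ under $F_{-s}$ and $h'$ under $F_s$. Let $\mathcal A=\{\check\alpha>\beta+tw\}$. By \eqref{attain}, the continuity of $\psi$ and $w_n(F_{\pm s})\sim w$, we have for large $n$
\begin{align}\label{twoerrors}
\Prob_{-s}(\mathcal A)\le\ov\Phi(z),\qquad\Prob_s(\mathcal A^c)\le\ov\Phi(z).
\end{align}

Pass to a subsequence on which $z_n\to z_\infty\in(0,\infty]$. If $z_\infty<\infty$, then by \eqref{renyi} the law of $\log(\mathrm d\Prob_s/\mathrm d\Prob_{-s})$ under $\Prob_{-s}$ tends to $\mathcal N(-2s^2z_\infty^2,4s^2z_\infty^2)$. Therefore
\[
\Prob_{-s}(\mathcal A)+\Prob_s(\mathcal A^c)\ge\E_{-s}\min\left\{1,\frac{\mathrm d\Prob_s}{\mathrm d\Prob_{-s}}\right\}\to2\ov\Phi(sz_\infty)>2\ov\Phi(z_\infty),
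\]
which contradicts \eqref{twoerrors}. If $z_\infty=\infty$, choose $q>1$ with $qs^2<1$. Then \eqref{holder} with $s'=0$, together with \eqref{twoerrors} and $\ov\Phi(z)\le e^{-z^2/2}$, shows that both $\Prob_0(\mathcal A)$ and $\Prob_0(\mathcal A^c)$ tend to zero, which is impossible. \qed

\section{Proof of Theorem \ref{mse}}\label{appB}

\subsection*{Proof of (i) and (iii)}
Let $\beta'$ be the point of $J$ closest to $\beta$. Every $a\in J$ satisfies $|a-\beta|=|a-\beta'|+d$. Hence the set in \eqref{safeguard} is $\{a\in J:|a-\beta'|\le d\}$, and
\begin{align}\label{nevworse}
|\hat\alpha^S-\alpha|\le d+|\beta'-\alpha|=|\beta-\alpha|\qquad\text{if }\alpha\in J.
\end{align}

Put $\Delta=\max_{a\in J}|a-\alpha|/w_n$, which is at most $\alpha_+/w_n$. Let $0<\theta<1$. On the event $\Omega$ of Lemma \ref{expansion}(b),
\[
\Delta\le|W_n|+(1+\hat\gamma)\frac{\hat w}{w_n}\le(1-\gamma_n)+(1+\gamma_n)+C\theta+C\frac{\zeta^*}{z}.
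\]
For every $j\ge1$ we have $w_n^{-j}\Prob(\Omega^c)\to0$, and the $j$th moment of $\zeta^*$ is bounded. So, under \eqref{zcond} alone,
\begin{align}\label{moments}
(\E\Delta^j)^{1/j}\le2+C\theta+O(1/z)+o(1).
\end{align}
When $z\to\infty$ this gives $(\E\Delta^j)^{1/j}\le2+o(1)$, because $\theta$ is arbitrary. As $\hat\alpha^S\in J$, the second bound in (i) follows.

If $\alpha\notin J$, then $|W_n|>(1+\hat\gamma)\hat w/w_n$. If also $R_n\le\theta$, this forces $\gamma_n|\zeta|/z>2\gamma_n-C\theta$, and hence $|\zeta|>(2-C\theta)z$. By Lemma \ref{expansion}(a) and (c), Chernoff's bound and the arbitrariness of $\theta$,
\begin{align}\label{cover}
\Prob(\alpha\notin J)\le e^{-(2-o(1))z^2}.
\end{align}
From \eqref{nevworse} and H\"older's inequality we get, for every $j>1$,
\[
\E(\hat\alpha^S-\alpha)^2\le\E(\beta-\alpha)^2+w_n^2\,(\E\Delta^{2j})^{1/j}\,\Prob(\alpha\notin J)^{1-1/j}.
\]
Since $j$ is arbitrary, \eqref{moments} and \eqref{cover} give the first bound in (i).

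For (iii), note that $\alpha\in J$ with probability tending to one, and that the length of $J$ tends to zero in probability. If $\beta=\alpha$, then \eqref{nevworse} gives $\hat\alpha^S=\alpha$ on that event. If $\beta\ne\alpha$, then $d$ exceeds the length of $J$ with probability tending to one. In that case $\hat\alpha^S$ is the projection of $\hat\alpha_k^{MLE}$ on $J$, and it is at least as close to $\alpha\in J$ as $\hat\alpha_k^{MLE}$. Together with \eqref{nevworse}, this proves (iii). \qed

\subsection*{Proof of (ii)}
We use the distributions $F_s$ of Appendix \ref{appA}. Consider the expert who reports $\beta=\alpha_0-w$ and, independently for each open claim, draws $U_i$ from $F_{-1}$ conditioned to exceed $Z_i$. If the claims have the distribution $F_{-1}$, the observations and reports have the same joint law as for the exact expert. Moreover, the reports are generated from the observations in the same way under every $F_s$. The likelihood ratios are therefore unchanged, and \eqref{holder} holds for events that involve the reports.

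Fix $s'\in[0,1)$ and $0<\theta<1$, and let $\mathcal A=\{|\check\alpha-\alpha_0+w|>\theta w\}$, where $\check\alpha$ is the given estimator. By hypothesis and Markov's inequality, $\Prob_{-1}(\mathcal A)\le e^{-(2-o(1))z^2}$. Choose $q>1$ with $q(1+s')^2<4$. Then \eqref{holder} with $s=-1$ gives $\Prob_{s'}(\mathcal A)\to0$. The index of $F_{s'}$ is $\alpha_0+s'w$, so
\[
\E_{s'}(\check\alpha-\alpha)^2\ge\big((1+s'-\theta)^2-o(1)\big)w^2.
\]
Recall that $w_n(F_{s'})\sim w$. Letting $s'\uparrow1$ and $\theta\downarrow0$ slowly enough with $n$ proves the first claim, and $s'=0$ proves the second. \qed

\begin{thebibliography}{99}

\bibitem{AB} H.~Albrecher and M.~Bladt. Informed censoring: the parametric combination of data and expert information. \emph{arXiv:2206.13091}, 2022.

\bibitem{AKS} T.~B. Armstrong, P.~Kline, and L.~Sun. Adapting to misspecification. \emph{arXiv:2305.14265}, 2023.

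\bibitem{AK} T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.

\bibitem{BGDF} J.~Beirlant, A.~Guillou, G.~Dierckx, and A.~Fils-Villetard. Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes}, 10:151--174, 2007.

\bibitem{Bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, pages 511--528. Academic Press, 1983.

\bibitem{BAB} M.~Bladt, H.~Albrecher, and J.~Beirlant. Combined tail estimation using censored data and expert information. \emph{Scandinavian Actuarial Journal}, 2020(6):503--525, 2020. Numbering as in arXiv:1908.03390.

\bibitem{BAB21} M.~Bladt, H.~Albrecher, and J.~Beirlant. Trimmed extreme value estimators for censored heavy-tailed data. \emph{Electronic Journal of Statistics}, 15:3112--3136, 2021.

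\bibitem{BF} M.~Bladt and C.~Furrer. Expert Kaplan--Meier estimation. \emph{arXiv:2206.13120}, 2022.

\bibitem{BR} M.~Bladt and I.~Rodionov. Censored extreme value estimation. \emph{arXiv:2312.10499}, 2023.

\bibitem{BL} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{The Annals of Statistics}, 24:2524--2535, 1996.

\bibitem{CDM} S.~Cs\"org\H{o}, P.~Deheuvels, and D.~Mason. Kernel estimates of the tail index of a distribution. \emph{The Annals of Statistics}, 13:1050--1077, 1985.

\bibitem{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{The Annals of Statistics}, 22:238--270, 1994.

\bibitem{Drees} H.~Drees. Minimax risk bounds in extreme value theory. \emph{The Annals of Statistics}, 29:266--294, 2001.

\bibitem{EM} B.~Efron and C.~Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. \emph{Journal of the American Statistical Association}, 66:807--815, 1971.

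\bibitem{EFG} J.~H.~J. Einmahl, A.~Fils-Villetard, and A.~Guillou. Statistics of extremes under random censoring. \emph{Bernoulli}, 14:207--227, 2008.

\bibitem{FH} T.~R. Fleming and D.~P. Harrington. \emph{Counting Processes and Survival Analysis}. Wiley, 1991.

\bibitem{GB} H.-Y. Gao and A.~G. Bruce. WaveShrink with firm shrinkage. \emph{Statistica Sinica}, 7:855--874, 1997.

\bibitem{Hall} P.~Hall. On some simple estimates of an exponent of regular variation. \emph{Journal of the Royal Statistical Society, Series B}, 44:37--42, 1982.

\bibitem{HW} P.~Hall and A.~H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{The Annals of Statistics}, 12:1079--1084, 1984.

\bibitem{HL} J.~L. Hodges and E.~L. Lehmann. The use of previous experience in reaching statistical decisions. \emph{The Annals of Mathematical Statistics}, 23:396--407, 1952.

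\bibitem{Huber} P.~J. Huber. Robust confidence limits. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 10:269--278, 1968.

\bibitem{Lepski} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466, 1990.

\bibitem{NGM} A.~Necir, N.~E. Guesmia, and D.~Meraghni. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. \emph{arXiv:2605.13650}, 2026.

\bibitem{SY} J.~Sacks and D.~Ylvisaker. Linear estimation for approximately linear models. \emph{The Annals of Statistics}, 6:1122--1137, 1978.

\bibitem{SW} Y.~Sasaki and Y.~Wang. On uniform confidence intervals for the tail index and the extreme quantile. \emph{arXiv:2210.05074}, 2022.

\bibitem{Weissman} I.~Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{Journal of the American Statistical Association}, 73:812--815, 1978.

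\end{thebibliography}

\end{document}
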